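# The Memory Cost of Prescribed Privacy Sets in Data Releasing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated output noise can confine an adversary to a prescribed uncertainty ellipsoid with much less distortion than uncorrelated noise, but a device must store information to produce it. We study how many bits are needed when the ellipsoid is prescribed through Fisher information. We first prove a Cramér–Rao inequality for any noise, Gaussian or not, generated with $S$ states: some function of total variation at most $8\log S$ lies between its log inverse Fisher spectrum and its log power spectrum. We then consider hiding the input of a stable single-output system. Every causal filter needs $\log S\ge V/8$, where $V$ is the least total variation of a log-spectrum that covers the system's spectrum within the distortion budget. An additive mechanism attains $V/8+O(\log(2+V))$ once the budget exceeds the input-perturbation cost by a constant factor, with constants depending only on the system order. Finally, for an observable Lyapunov stable system with $r\geq1$ eigenvalues on the unit circle, hiding the initial state for $K$ steps by additive noise of sufficiently large fixed power takes $\frac r4\log_2K+O(\log\log K)$ bits.

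## 1. Introduction

Meters, thermostats and vehicles report their measurements one sample at a time, and these reports reveal private facts about their users. The usual remedy is to perturb each sample before release. Independent perturbations are simple to implement, but an adversary can average them out. Correlated perturbations resist averaging, but the device must remember part of the noise it has already emitted. This raises the question of how much accuracy a given amount of memory can buy.

*Related studies.* Hosseinalizadeh and Monshizadeh (2023) showed that correlated Gaussian output noise realizes any prescribed confusion ellipsoid for the initial state of an observable system. They noted that uncorrelated noise is preferable online but may fail, and they proposed input privacy as a further direction. For inputs, Le Ny and Pappas (2014) identified the two extremes: white output noise pays the $H_\infty$ norm of the system, and input perturbation pays its $H_2$ norm. Related designs appear in Farokhi and Sandberg (2019), who use Fisher information, and in Kawano and Cao (2020). Ren et al. (2026) give rank conditions on structured noise. These works do not constrain memory.

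Dvijotham et al. (2024) construct linear noise generators with few real registers for private counting. Space lower bounds for particular private streaming tasks are due to Dinur et al. (2023) and Epasto et al. (2026). Feng and Meng (2026) study the memory needed to generate a given finite-alphabet source. In our problem the noise law is free, so a lower bound must cover all laws.

*Contribution.* We prove three results.

1. A finite-memory Cramér–Rao inequality with a sharp constant (Theorem 6). It holds for every horizon and every noise with finite power and Fisher information. For memoryless noise it reduces to the classical fact that white Gaussian noise is least informative (see Diggavi and Cover, 2001).
2. A formula for the memory needed to hide the input of a stable single-output system (Theorem 8). The lower bound covers all causal filters, including nonlinear and time-varying ones. It is matched up to a logarithmic term from the $H_\infty$ cost down to an order-dependent multiple of the $H_2$ cost.
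3. The corresponding law for the initial state of a Lyapunov stable system with any number of outputs, under additive noise (Theorem 9).

The proofs use the common information of Wyner (1975), the doubling argument of Geng and Nair (2014), an inequality of Bhatia (2003), and Gaussian smoothing on lattices (Micciancio and Regev, 2007). A precursor for stationary Gaussian models is Green (1988), who bounds the relative error of a reduced spectral factor by canonical correlations.

*Notation.* Logarithms are natural, $\log_+=\max(\log,0)$, $|\cdot|$ is the Euclidean or $\ell^2$ norm, and $\|\cdot\|_1$ is the trace norm. Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$, with chordal distance $d(\omega,\alpha)=|e^{\mathrm i\omega}-e^{\mathrm i\alpha}|$. For a function $\phi$ on the circle, $\langle\phi\rangle$ is its mean and $\|\phi\|_{BV}$ its total variation over one turn. The Hellinger distance is given by $\mathsf H^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and $d_{TV}$ is the total variation distance. The constant $c$ may change from line to line.

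Section 2 formulates the problems, and Section 3 proves the inequality. Section 4 designs the mechanisms, Section 5 gives examples, and Section 6 concludes.

## 2. Problem formulation

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. Stacking $K$ samples gives $Y=\mathcal O_Kx_0+\mathcal T_KU$, where $\mathcal O_K$ is the observability matrix and $\mathcal T_K$ is the Toeplitz matrix of Markov parameters.

**Standing Assumption 1.** The adversary knows (1) and the description of the mechanism, observes the released signal $\tilde Y$, and has unlimited computing power.

**Standing Assumption 2.** The pair $(A,C)$ is observable and $K\ge n$.

### 2.1 Mechanisms with finite memory

A *filter with $S$ states* has a hidden state $W_k\in\{1,\dots,S\}$, with $W_0$ drawn from a fixed law. At time $k$ it draws $(\tilde y(k),W_{k+1})$ from a law that depends only on $(k,W_k,y(k))$. Its memory is $\log_2S$ bits. The clock, fresh randomness and computation within a step are free.

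A *generator* is defined in the same way, but reads no data and emits a noise sample $N(k)$. The additive mechanism $\tilde Y=Y+N$ is then a filter with the same number of states. A mechanism has *distortion at most $P$* if $\mathbb E|\tilde Y-Y|^2\le KP$ for every trajectory of (1).

### 2.2 Prescribed privacy sets

A mechanism *achieves the privacy set* $\Sigma_v\succ0$ for a secret $\theta$ if
$$4\,\mathsf H^2(\tilde Y_\theta,\tilde Y_{\theta+v})\le v^\top\Sigma_v^{-1}v\qquad\text{for all }\theta,v.\tag{2}$$
For regular models, (2) says that the Fisher information is at most $\Sigma_v^{-1}$. Every unbiased estimator then has covariance at least $\Sigma_v$. For $\theta=x_0$ and Gaussian noise of covariance $\Sigma$, it reads $(\mathcal O_K^\top\Sigma^{-1}\mathcal O_K)^{-1}\succeq\Sigma_v$. This is the design equation of Hosseinalizadeh and Monshizadeh (2023), with extra privacy allowed. Since $d_{TV}\le\mathsf H$, condition (2) also limits every test.

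**Problem 1 (input).** Find the least $S=S^*(P)$ such that, for every $K$, some $S$-state filter with distortion at most $P$ achieves $I_K\otimes\Sigma_v$ for $U$, whatever the value of $x_0$.

**Problem 2 (initial state).** Find the least $S=S_K^*(P)$ such that some additive $S$-state mechanism with distortion at most $P$ achieves $\Sigma_v$ for $x_0$, the input being public.

For a random vector $N$, define its Fisher information in direction $a$ by
$$J_N(a)=\sup_{t\neq0}4t^{-2}\,\mathsf H^2(N,N+ta).$$

**Lemma 1.** The following statements hold.

(i) The supremum equals the limit as $t\to0$. Moreover, $J_N(a)$ is weakly lower semicontinuous in the law of $N$, and $\sqrt{J_N}$ is a seminorm, possibly infinite.

(ii) $J_{TN}(Ta)\le J_N(a)$ for every matrix $T$. For independent $N,N'$ we have $J_{(N,N')}(a,a')\le J_N(a)+J_{N'}(a')$, and hence $J_{N+N'}(a+a')\le J_N(a)+J_{N'}(a')$. If $N\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, then $J_N(a)=a^\top\Sigma^{-1}a$.

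(iii) Let $w$ be standard normal and independent of $X,X'$, and let $d_{TV}(X,X')\le\vartheta$. Then
$$J_{X+w}(a)^{1/2}\le J_{X'+w}(a)^{1/2}+3\vartheta^{1/4}|a|.$$

*Proof.* The metric $\mathsf H$ is translation invariant, weakly lower semicontinuous and contracted by measurable maps. Its square is subadditive over products. If $\chi(t)=\mathsf H(N,N+ta)$, then for $t>0$
$$\chi(t)\le\liminf_{s\downarrow0}\chi(\lfloor t/s\rfloor s)\le t\liminf_{s\downarrow0}\chi(s)/s.$$
These facts and the Gaussian formula for $\mathsf H$ give (i) and (ii).

For (iii), put $\zeta=a^\top w$. The score formula gives $J_{X+w}(a)=\|\mathbb E[\zeta\mid X+w]\|_{L^2}^2$. Let $\zeta_R$ be $\zeta$ clipped to $[-R,R]$. Then $\|\zeta-\zeta_R\|_{L^2}\le\|\zeta^2/(4R)\|_{L^2}=\sqrt3|a|^2/(4R)$. Also,
$$\|\mathbb E[\zeta_R\mid X+w]\|_{L^2}^2=\sup_{|\psi|\le R}\mathbb E\big[2\psi(X+w)\zeta_R-\psi(X+w)^2\big].$$
The integrand lies in $[-3R^2,R^2]$, so replacing $X$ by $X'$ changes this quantity by at most $4R^2\vartheta$. Take $R=|a|\vartheta^{-1/4}$. ∎

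## 3. Output mechanisms with finite memory

For $N=(N(0),\dots,N(K-1))$, let $M_k(N)$ be Wyner's common information between past and future. It is the infimum of $I(W;N)$ over all $W$, with values in a Polish space, given which $N_{<k}$ and $N_{\ge k}$ are independent. Put
$$\bar M(N)=\frac1K\sum_{k=1}^{K-1}M_k(N).$$
For an $S$-state generator, the choice $W=W_k$ gives $\bar M(N)\le\log S$.

Let $e_{l,\omega}\in\mathbb C^{pK}$ be the unit vector equal to $e^{\mathrm i\omega k}/\sqrt K$ in output channel $l$ and zero in the other channels. The *power spectrum* and the *Fisher spectrum* of $N$ are
$$\Phi_l(\omega)=\mathbb E|e_{l,\omega}^*N|^2,\qquad J_l(\omega)=J_N(\operatorname{Re}e_{l,\omega})+J_N(\operatorname{Im}e_{l,\omega}).$$
Parseval's identity gives $\sum_l\langle\Phi_l\rangle=\mathbb E|N|^2/K$.

We need four lemmas. The first is classical.

**Lemma 2** (Takenaka–Malmquist basis; see Heuberger et al., 2005). Let $\mathcal B$ be a Blaschke product with zeros $\lambda_1,\dots,\lambda_m$ in the open unit disc. The space $\{q(z)/\prod_j(1-\bar\lambda_jz):\deg q<m\}$ has an orthonormal basis $b_1,\dots,b_m$ such that, for $z=e^{\mathrm i\omega}$,
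$$\sum_j|b_j(z)|^2=\sum_j\frac{1-|\lambda_j|^2}{|z-\lambda_j|^2}=\frac{d}{d\omega}\arg\mathcal B(z).$$
The functions $b_j\mathcal B^a$, $a\in\mathbb Z$, form an orthonormal basis of $L^2$. Those with $a\ge0$ span the Hardy space $H^2$.

The next lemma bounds variation by the trace norm of a Hankel matrix. Such a bound with an unspecified constant is classical (Peller, 2003), but we need the sharp constant.

**Lemma 3.** Let $\phi=\sum_jc_je^{\mathrm ij\omega}$ be a real trigonometric polynomial, and let $\mathcal H(\phi)=(c_{a+b+1})_{a,b\ge0}$. Then $\|\phi\|_{BV}\le8\|\mathcal H(\phi)\|_1$.

*Proof.* Assume that $\phi$ is nonconstant. Its local maxima $\alpha_1,\dots,\alpha_m$ and minima $\beta_1,\dots,\beta_m$ interlace, and $\|\phi\|_{BV}=2\sum_i(\phi(\alpha_i)-\phi(\beta_i))$.

Map the disc conformally onto the upper half-plane so that these points have finite images $\alpha_i',\beta_i'$. By interlacing, the residues of $R(x)=\pm\prod_i(x-\beta_i')/(x-\alpha_i')$ all have the same sign. For one choice of $\pm$, therefore, $R$ maps the upper half-plane into itself. Pulled back to the disc, $\mathcal B=(R-\mathrm i)/(R+\mathrm i)$ is a Blaschke product of degree $m$. It equals $1$ exactly at the maxima and $-1$ exactly at the minima.

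Write $\mathcal B(e^{\mathrm i\omega})=e^{\mathrm i\theta(\omega)}$. Let $\tilde\phi(\theta)$ be the sum of $\phi$ over the $m$ preimages of $e^{\mathrm i\theta}$, which is a smooth function of $\theta$. The matrix $\mathcal H(\phi)$ represents multiplication by $\phi$, compressed to a map from $(H^2)^\perp$ to $H^2$. Testing it on the orthonormal systems of Lemma 2 gives
$$\begin{aligned}\|\mathcal H(\phi)\|_1&\ge\operatorname{Re}\sum_{a\ge0}\sum_j\big(\phi\,b_j\mathcal B^{-a-1},\,b_j\mathcal B^a\big)_{L^2}\\&=\sum_{a\ge0}\frac1{2\pi}\int_0^{2\pi}\phi(\omega)\cos\big((2a+1)\theta(\omega)\big)\theta'(\omega)\,d\omega\\&=\sum_{a\ge0}\frac1{2\pi}\int_0^{2\pi}\tilde\phi(\theta)\cos\big((2a+1)\theta\big)\,d\theta=\frac{\tilde\phi(0)-\tilde\phi(\pi)}4.\end{aligned}$$
The last expression is $\|\phi\|_{BV}/8$. ∎

**Lemma 4.** Let $N\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and put $\phi_l(\omega)=e_{l,\omega}^*(\log\Sigma)e_{l,\omega}$. Then
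$$-\log J_l\le\phi_l\le\log\Phi_l,\qquad\sum_l\|\phi_l\|_{BV}\le8\bar M(N).$$

*Proof.* The first pair of inequalities is Jensen's inequality for the spectral measure of $\Sigma$ in the vector $e_{l,\omega}$.

Let $L=\log\Sigma$, and let $L^{(k)}$ be its block with row times $<k$ and column times $\ge k$. Let $\rho_i$ be the canonical correlations of $N_{<k}$ and $N_{\ge k}$. We use two published facts:

- $M_k(N)=\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i}$ (Satpathy and Cuff, 2015).
- $\|\log X-\log X'\|_1\le\|\log(X^{-1/2}X'X^{-1/2})\|_1$ for $X,X'\succ0$ (Bhatia, 2003).

Let $Z$ be the diagonal matrix equal to $1$ before time $k$ and $-1$ from then on. In canonical coordinates, the eigenvalues of $\Sigma^{-1}Z\Sigma Z$ are $\big(\frac{1+\rho_i}{1-\rho_i}\big)^{\pm1}$, together with ones. Hence
$$4\|L^{(k)}\|_1=\|L-ZLZ\|_1\le2\sum_i\log\frac{1+\rho_i}{1-\rho_i}=4M_k(N).$$

The $j$th Fourier coefficient of $\phi_l$ is $\frac1K\sum_kL_{(k,l),(k+j,l)}$. With out-of-range entries set to zero, this gives
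$$\mathcal H(\phi_l)=\frac1K\sum_{k=1}^{K-1}\big(L_{(k-1-a,l),(k+b,l)}\big)_{a,b\ge0}.$$
For fixed $k$, the matrices on the right are, up to reordering, the diagonal blocks of $L^{(k)}$ indexed by the channels. Their trace norms sum to at most $\|L^{(k)}\|_1$. Thus $\sum_l\|\mathcal H(\phi_l)\|_1\le\bar M(N)$, and Lemma 3 completes the proof. ∎

A finite-state generator need not produce Gaussian noise. The next lemma shows that this freedom does not help it.

**Lemma 5.** Fix finitely many vectors $a_i$, weights $\kappa,\kappa_i\ge0$ and a matrix $Q\succeq0$. Put
$$F(N)=\sum_i\kappa_iJ_N(a_i)+\mathbb E\,N^\top QN+\kappa\bar M(N).$$
The infimum of $F$ over laws with finite second moments equals its infimum over centered nonsingular Gaussian laws.

*Proof.* We may assume $Q\succ0$, by adding $\epsilon I$ and letting $\epsilon\to0$.

*Existence of a minimizer.* We first show that $M_k$ is weakly lower semicontinuous. Let $N^j\Rightarrow N$, and choose nearly optimal variables $W^j$. Replace $W^j$ by the pair $\Theta^j$ of conditional laws of the past and of the future given $W^j$. This does not increase the mutual information. The laws of $\Theta^j$ are tight because their barycenters are tight, so $(\Theta^j,N^j)\Rightarrow(\Theta,N)$ along a subsequence. For bounded continuous $\psi,f,g$, the identity
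$$\mathbb E[\psi(\Theta^j)f(N^j_{<k})g(N^j_{\ge k})]=\mathbb E[\psi(\Theta^j)\Theta_1^j(f)\Theta_2^j(g)]$$
passes to the limit. Hence $\Theta$ is admissible for $N$. Weak lower semicontinuity of mutual information gives the claim.

So $F$ is lower semicontinuous, and its sublevel sets are tight. It has a minimizer $N$. This minimizer is centered, because translation affects only the quadratic term.

*Doubling.* Let $N'$ be an independent copy of $N$, and put $N^\pm=(N\pm N')/\sqrt2$. Let $N^-_\xi$ have the conditional law of $N^-$ given $N^+=\xi$. We claim that
$$F(N^+)+\mathbb E_\xi F(N^-_\xi)\le2F(N).\tag{3}$$
The quadratic terms satisfy (3) with equality.

For the Fisher terms, Lemma 1(ii) gives $J_{N^+}(a)\le J_N(a)$. Shifting $N^-$ by $ta$ shifts $(N,N')$ by $(ta,-ta)/\sqrt2$. Therefore
$$\mathbb E_\xi\mathsf H^2(N^-_\xi,N^-_\xi+ta)\le2\mathsf H^2(N,N+ta/\sqrt2)\le t^2J_N(a)/4.$$
Lemma 1(i) and Fatou's lemma give $\mathbb E_\xi J_{N^-_\xi}(a)\le J_N(a)$.

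For $M_k$, take an admissible $W$ for $N$ and an independent copy $W'$ for $N'$. Put $\bar W=(W,W')$. Given $\bar W$, the past of $(N^+,N^-)$ is independent of its future. So $\bar W$ is admissible for $N^+$, and it remains admissible for $N^-$ after conditioning on $N^+$. Thus
$$2I(W;N)=I(\bar W;N^+)+I(\bar W;N^-\mid N^+)\ge M_k(N^+)+\mathbb E_\xi M_k(N^-_\xi).$$
This proves (3).

*Passing to the limit.* Since $F(N^-_\xi)\ge F(N)$, inequality (3) shows that $N^+$ is also a minimizer. Iterating, the central limit theorem and lower semicontinuity yield a Gaussian minimizer. Adding independent white Gaussian noise of vanishing variance makes it nonsingular and does not increase $J$ or $\bar M$. ∎

**Theorem 6 (finite-memory Cramér–Rao inequality).** Let $N$ be produced by a generator with $S$ states, and suppose that its spectra $\Phi_l$ and $J_l$ are finite. Then the following statements hold.

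(i) There are real functions $\phi_1,\dots,\phi_p$ on the circle with
$$-\log J_l\le\phi_l\le\log\Phi_l,\qquad\sum_{l=1}^p\|\phi_l\|_{BV}\le8\log S.$$

(ii) If $p=1$ and $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$ lie in cyclic order, then
$$\prod_{i=1}^mJ_1(\alpha_i)\,\Phi_1(\beta_i)\ge S^{-4}.$$

*Proof. Statement (i):* Fix a finite set $\Omega$ of frequencies. Consider the set $\mathcal K$ of tuples $(j,\pi,\mu)$, with $j$ and $\pi$ indexed by $(l,\omega)$, $\omega\in\Omega$, for which some $\phi$ satisfies
$$e^{-\phi}\le j,\qquad e^{\phi}\le\pi,\qquad\sum_l\|\phi_l\|_{BV(\Omega)}\le8\mu.$$
Here the variation is taken cyclically along $\Omega$. The set $\mathcal K$ is closed, convex and stable under increasing any coordinate. It is therefore an intersection of half-spaces with nonnegative normals.

By Lemma 4, $\mathcal K$ contains the tuple $(J,\Phi,\bar M)$ of every centered nonsingular Gaussian law. By Lemma 5, each of the half-spaces then contains the tuple of $N$. So $(J,\Phi,\log S)\in\mathcal K$.

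The product of the intervals $[-\log J_l(\omega),\log\Phi_l(\omega)]$ over all $(l,\omega)$ is compact. The finite intersection property gives a single $\phi$ that works for every $\Omega$.

*Statement (ii):* By (i),
$$-\sum_i\log\big(J_1(\alpha_i)\Phi_1(\beta_i)\big)\le\sum_i\big(\phi_1(\alpha_i)-\phi_1(\beta_i)\big)\le\tfrac12\|\phi_1\|_{BV}\le4\log S.\qquad∎$$

## 4. Memory-optimal mechanism design

We now construct generators that match Theorem 6. For $t\ge1$ and a complex sequence $f\in\ell^2(\mathbb Z)$, put $\nabla f_k=f_{k+1}-f_k$ and
$$\|f\|_t^2=\frac{|f|^2}t+t|\nabla f|^2,\qquad\Lambda_{\alpha,t}(\omega)=\frac t{1+t^2d(\omega,\alpha)^2}.$$
If $a_k=e^{\mathrm i\alpha k}f_k$ and $\hat a(\omega)=\sum_ka_ke^{-\mathrm i\omega k}$, then $\|f\|_t^2=\langle|\hat a|^2/\Lambda_{\alpha,t}\rangle$.

A scalar noise $N$ on a time interval *hides* $(\alpha,t)$ if $J_N(a)\le c\|f\|_t^2$ whenever $a$ is the restriction of $\operatorname{Re}(e^{\mathrm i\alpha k}f_k)$ to that interval.

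Given $\alpha_1,\dots,\alpha_m\in[0,\pi]$ and $h_1\ge\dots\ge h_m\ge1$, define, with $1/0=\infty$,
$$s_i=\max\Big(1,\max_{j<i}\frac1{d(\alpha_i,\alpha_j)}\Big),\qquad s_i'=\max\Big(s_i,\frac1{d(\alpha_i,-\alpha_i)}\Big),$$
$$\mathcal L=\sum_{i=1}^m\Big(\log_+\frac{h_i}{s_i}+\log_+\frac{h_i}{s_i'}\Big).\tag{4}$$

**Lemma 7.** There is a scalar generator with $\mathbb EN(k)^2\le c$ and $J_N(a)\le|a|^2$ that hides every $(\alpha_i,h_i)$ on every horizon, and whose number of states satisfies
$$\log S\le\mathcal L/4+c\log(2+\log h_1).$$
All constants depend only on $m$.

*Proof.* Until Step 4 we work on the interval $0\le k<K_0$, where $K_0=\lceil h_1\rceil$. Note first that
$$\text{if }d(\alpha,\alpha')\le1/t,\text{ then hiding }(\alpha,t)\text{ implies hiding }(\alpha',t).\tag{5}$$
Indeed, multiplying $f$ by $e^{\mathrm i(\alpha'-\alpha)k}$ increases $\|f\|_t^2$ by a factor of at most $3$.

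*Step 1: sharpening one peak.* Suppose a nonsingular Gaussian noise $Z$ hides $(\alpha,s)$, and let $1\le s<t\le K_0$. Put $q=\sqrt{t/s}$, $T=\lceil\sqrt{st}\,\rceil$ and $\rho=1-1/q$.

Let $\xi_0,\dots,\xi_{K_0}$ be a stationary first-order Gaussian autoregression with unit variance and coefficient $\rho$, independent of $Z$. If $\alpha\notin\{0,\pi\}$, take $\xi$ complex, with two independent such processes as its real and imaginary parts. Let $\mathcal E$ denote linear interpolation with nodes $jT$, and define the *component*
$$X(k)=\operatorname{Re}\big(e^{\mathrm i\alpha k}(\mathcal E\xi)_k\big).$$

We show that $Z+X$ hides $(\alpha,t)$. Since $1-\rho^2\ge1/q$ and $|x_0|^2\le|x||\nabla x|$, the precision form of $\xi$ satisfies, for $x\in\ell^2(\mathbb Z)$,
$$\mathcal Q(x)=|x_0|^2+\sum_{j=0}^{K_0-1}\frac{|x_{j+1}-\rho x_j|^2}{1-\rho^2}\le3\|x\|_q^2\le15q|x|^2.$$
Given $f$, which we may take real when $\alpha\in\{0,\pi\}$, put $x_j=f_{jT}$ and $e=f-\mathcal Ex$. Cauchy–Schwarz on each block of length $T$ gives
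$$|\nabla x|^2\le T|\nabla f|^2,\quad T|x|^2\le2|f|^2+2T^2|\nabla f|^2,\quad|\nabla e|\le|\nabla f|,\quad|e|\le T|\nabla f|.$$
As $t\le qT\le2t$ and $T^2\le4st$, we get $\|x\|_q^2\le6\|f\|_t^2$ and $\|e\|_s^2\le5\|f\|_t^2$. By Lemma 1(ii), the Fisher information of $Z+X$ in direction $\operatorname{Re}(e^{\mathrm i\alpha k}f_k)$ is at most $c\|e\|_s^2+\mathcal Q(x)\le c\|f\|_t^2$.

We also have $\|\mathcal Ex\|_s^2\le(T/s+4s/T)|x|^2\le6q|x|^2$. The posterior precision form of $\xi$ given $Z+X$ is $\mathcal Q(x)+J_Z(\operatorname{Re}(e^{\mathrm i\alpha k}\mathcal Ex))$. Hence
$$\text{the prior and posterior covariances of }\xi\text{ are both}\succeq I/(cq).\tag{6}$$

*Step 2: the list of components.* Start from standard white noise, which hides $(\alpha,1)$ for every $\alpha$. Let $\mathcal S$ consist of $1$ and the finite numbers among the $h_i,s_i,s_i'$. For $i=1,\dots,m$ in turn, go through the levels $t\in\mathcal S$ with $1<t\le h_i$ in increasing order. Let $s$ be the preceding level. We arrange that $(\alpha_i,t)$ is hidden.

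- If $t\le s_i$, some $j<i$ has $d(\alpha_i,\alpha_j)\le1/t$ and $t\le h_j$. By (5), nothing needs to be added.
- If $s_i<t\le s_i'$, some $\alpha\in\{0,\pi\}$ has $d(\alpha_i,\alpha)\le d(\alpha_i,-\alpha_i)\le1/t$. Apply Step 1 at $\alpha$, using (5) before and after. This adds a real component.
- If $t>s_i'$, apply Step 1 at $\alpha_i$. This adds a complex component.

There are at most $m(3m+1)$ components, so all constants remain bounded in terms of $m$. The sum of $\log(t/s)$ over the components, counting complex ones twice, telescopes to $\mathcal L$.

*Step 3: finitely many states.* Consider one component. Put $\ell=\log(3K_0)$ and $\delta^{-2}=c_0q\ell$. Let $\varphi$ be a Gaussian density on $\mathbb R^\nu$, $\nu\le4K_0$, with arbitrary mean and covariance $\succeq I/(cq)$. If $c_0$ is large enough, Poisson summation gives
$$\Big|\delta^\nu\sum_{x\in\delta\mathbb Z^\nu}\varphi(x)-1\Big|\le\Big(\sum_{j\in\mathbb Z}e^{-2\pi^2j^2c_0\ell/c}\Big)^\nu-1\le(3K_0)^{-5}.\tag{7}$$

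Replace each real coordinate of $\xi$ by a Markov chain on $\delta\mathbb Z$ whose initial and transition probabilities are proportional to the original Gaussian densities. Call the result $\xi'$, and its component $X'$. Applying (7) to the normalizing constants gives
$$\mathbb P(\xi'=x)=(1\pm\eta)\,\delta^\nu\varphi_\xi(x),\qquad\eta=(3K_0)^{-3}.$$
This has two consequences.

First, Bayes' formula, together with (6) and (7) for the posterior density, shows that the density of $Z+X'$ is within a factor $1\pm3\eta$ of that of $Z+X$.

Second, applying (7) to exponential tilts of $\varphi_\xi$ gives $\mathbb Ee^{b^\top\xi'}\le2\,\mathbb Ee^{b^\top\xi}$ for all $b$. So $X'(k)$ has bounded second moment. The Gaussian increments have variance $2/q$ in each real coordinate. Hence, outside an event of probability $\eta$,
$$|\xi_j'|\le c\sqrt\ell\quad\text{and}\quad|\xi_{j+1}'-\xi_j'|\le c\sqrt{\ell/q}\qquad\text{for all }j.$$

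During block $j$, the generator stores $(\xi_j',\xi_{j+1}'-\xi_j')$. If either bound fails, it enters an absorbing state that emits zero. This requires at most
$$c\,\frac{\sqrt\ell}{\delta}\cdot\frac{\sqrt{\ell/q}}{\delta}\le c\,\ell^2(t/s)^{1/4}$$
states per real coordinate. Replacing $X$ by this finite-state component changes the law of $Z+X$ by at most $K_0^{-2}$ in $d_{TV}$.

Make this replacement for every component. By induction along the list, the sum is within $\vartheta=cK_0^{-2}$ of the Gaussian noise of Step 2. Add one more standard white noise, which ensures $J_N(a)\le|a|^2$. For $t\le K_0$ we have $\vartheta^{1/2}|f|^2\le c\|f\|_t^2$. Lemma 1(iii) therefore shows that the result hides every $(\alpha_i,h_i)$. Multiplying the state counts gives the claimed bound on $S$.

*Step 4: arbitrary horizons.* Restart the generator independently every $K_0$ steps. Let $\chi_b$ equal $1$ on the $b$th segment and decrease linearly to $0$ across its two neighbors. For $t\le K_0$ we have $\sum_b\|\chi_bf\|_t^2\le c\|f\|_t^2$. Apply the one-segment bound to each $\chi_bf$ and add, using Lemma 1(ii). ∎

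### 4.1 Privacy of the input

Let $p=1$, let $A$ be Schur stable, and suppose $g(\omega)=D+C(e^{\mathrm i\omega}I-A)^{-1}B$ is not identically zero. Put $\Psi=g\Sigma_vg^*$ and $P_*=\langle\Psi\rangle$. White output noise achieves the privacy set with distortion $\max\Psi$. Adding the response of (1) to an independent $\mathcal N(0,I_K\otimes\Sigma_v)$ input achieves it with distortion at most $P_*$, but uses a real-valued state.

Define, with $\inf\emptyset=\infty$,
$$V(P)=\inf\big\{\|\log\Phi\|_{BV}:\ \Phi>0,\ \Phi\ge\Psi,\ \langle\Phi\rangle\le P\big\},$$
$$\Gamma(P)=\max\Big\{0,\ \sup\sum_i\log\frac{\Psi(\omega_i)\gamma_i}{2\pi P}\Big\}.$$
The supremum is over sets of at most $2n+2$ distinct frequencies $\omega_i$, and $\gamma_i$ is the length of the arc from $\omega_i$ to the next point.

**Theorem 8.** Consider Problem 1 for a Schur stable single-output system with $g\not\equiv0$. There is a constant $c_n$, depending only on the order $n$, such that the following statements hold.

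(i) For every $P>0$,
$$\log S^*(P)\ge V(P)/8\ge\Gamma(P)/4.$$

(ii) For $P\ge c_nP_*$, a single additive mechanism is feasible for all horizons and has
$$\log S\le\Gamma(P)/4+c_n\log(2+\Gamma(P)).$$

In particular, for $P\ge c_nP_*$,
$$\frac{V(P)}8\le\log S^*(P)\le\frac{V(P)}8+c_n\log(2+V(P)).$$

*Proof.* Absorb $\Sigma_v^{1/2}$ into $B$ and $D$, so that $\Sigma_v=I$.

*Statement (i):* Let $\Phi$ be admissible in $V(P)$. Each arc of length $\gamma_i$ contains an interior point where $\Phi\le2\pi P/\gamma_i$, while $\Phi(\omega_i)\ge\Psi(\omega_i)$. Hence $V(P)\ge2\Gamma(P)$.

Now take a feasible $S$-state filter for horizon $K$. We turn it into a generator by averaging over the data, in the manner of Hunt and Stein. Every $Y\in\mathbb R^K$ is a trajectory of (1). Indeed, the relative degree is at most $n$, so $x_0$ can set the outputs that precede it and the input can set the remaining ones.

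Feed the filter with $Y\sim\mathcal N(0,K^2I)$, and put
$$N=\tilde Y-Y+K^{-1/4}w,$$
where $w$ is independent standard white noise. The samples of $Y$ are independent, so $N$ is produced by an $S$-state generator. It satisfies $\langle\Phi_1\rangle\le P+K^{-1/2}$ and $J_N(a)\le\sqrt K|a|^2$.

Let $a=\mathcal T_Kv$, and compare the pairs $(Y,\tilde Y)$ and $(Y-a,\tilde Y)$. Their first marginals are at squared Hellinger distance at most $|a|^2/(4K^2)$. Given the value $y$ of the first entry, their second entries are the filter's responses to $y$ and to $y+a$. By (2), these are at squared distance at most $|v|^2/4$. Subtracting the first entry from the second gives $\tilde Y-Y$ and $\tilde Y-Y+a$, respectively. Therefore
$$J_N(\mathcal T_Kv)\le|v|^2+|\mathcal T_Kv|^2/K^2.$$

Fix $\omega$ with $\Psi(\omega)>0$. The complex input $v(k)=g(\omega)^*e^{\mathrm i\omega k}/(\Psi(\omega)\sqrt K)$ has $|v|^2=1/\Psi(\omega)$. By stability, $|\mathcal T_Kv-e_{1,\omega}|=O(K^{-1/2})$. Applying the seminorm property to real and imaginary parts gives
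$$\limsup_{K\to\infty}J_1(\omega)\le1/\Psi(\omega).$$

Theorem 6 provides functions $\phi^K\geq-\log J_1$ with variation at most $8\log S$ and $\langle e^{\phi^K}\rangle\le P+K^{-1/2}$. The mean bound controls their infima from above, and one frequency with $\Psi>0$ controls their suprema from below. They are therefore uniformly bounded. By Helly's theorem, a subsequence converges pointwise to some $\phi$. Then $e^\phi\ge\Psi$, $\langle e^\phi\rangle\le P$ and $\|\phi\|_{BV}\le8\log S$. Thus $V(P)\le8\log S$.

*Statement (ii):* Put $P'=P/c_1$, where $c_1=c_1(n)\ge1$ is chosen below. Assume $P'\ge P_*$, and let $\psi=\Psi/P'$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put $\lambda_0=0$. As functions of $z=e^{\mathrm i\omega}$, the entries of $\bar g$ belong to the space of Lemma 2 for these $n+1$ points. Cauchy–Schwarz gives
$$\psi\le\sum_{j=0}^n\frac{1-|\lambda_j|^2}{|z-\lambda_j|^2}\le b\max_j\Lambda_{\theta_j,\tau_j},\tag{8}$$
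where $b=10(n+1)$, $\theta_j=\arg\lambda_j$ and $\tau_j=1/(1-|\lambda_j|)$. The second inequality uses $|z-\lambda_j|\ge\max(1/\tau_j,\,d(\omega,\theta_j)/2)$.

We select peaks greedily. Put $R=5b^2$. Let $\alpha_i$ maximize $\psi$ on the compact set
$$\big\{\omega\in[0,\pi]:\ \psi(\omega)\ge R\max\big(1,\max_{j<i}\Lambda_{\alpha_j,h_j}(\omega)\big)\big\},$$
and put $h_i=\psi(\alpha_i)$. Stop when this set is empty. The $h_i$ are nonincreasing.

At most $n+1$ peaks are selected. Otherwise two peaks $i<i'$ share a maximizing pair $(\theta,\tau)$ in (8). Then $h_i\le b\tau$, and both $h_{i'}d(\alpha_i,\theta)^2$ and $h_{i'}d(\alpha_{i'},\theta)^2$ are at most $b/\tau$. It follows that
$$h_{i'}\big(1+h_i^2d(\alpha_i,\alpha_{i'})^2\big)\le(1+4b^2)h_i<Rh_i,$$
which contradicts the choice of $\alpha_{i'}$.

With $\Lambda_0=1$ and $\Lambda_i=\Lambda_{\alpha_i,h_i}$, we thus have $\psi\le R\sum_{i=0}^m\Lambda_i$ on $[0,\pi]$, where $m\le n+1$. If $m=0$, let $N$ be standard white noise. Otherwise take $N$ from Lemma 7.

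Let $a\in\ell^2(\mathbb Z)$ be the full response of (1) to an input difference $v$, so that $|\hat a|^2\le\Psi|\hat v|^2$. Define sequences $a^i$ by
$$\hat a^i=2\hat a\,\mathbf 1_{[0,\pi]}\,\Lambda_i\Big/\sum_j\Lambda_j.$$
Then $a=\operatorname{Re}\sum_ia^i$ and $\sum_i\langle|\hat a^i|^2/\Lambda_i\rangle\le4RP'|v|^2$. Lemma 7 and the seminorm property give $J_N(\mathcal T_Kv)\le cP'|v|^2$. Hence $\sqrt{cP'}\,N$ satisfies (2). Its distortion is at most $c'P'$, where $c'$ depends only on $n$. Choose $c_1=\max(1,c')$.

It remains to bound $\mathcal L$ when $m\geq1$. Associate the terms of (4), in order, with the points $\alpha_1,-\alpha_1,\alpha_2,-\alpha_2,\dots$. Keep the points whose term is positive. Each kept point is at distance at least $1/s$ from all earlier ones, where $s$ is its value of $s_i$ or $s_i'$.

Insert the kept points on the circle in this order. Splitting an arc into pieces $\gamma',\gamma''$ multiplies the product of all arc lengths by
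$$\frac{\gamma'\gamma''}{\gamma'+\gamma''}\ge\frac1{2s}.$$
The final product is therefore at least $\prod1/(2s)$. Since $\Psi(\pm\alpha_i)=P'h_i$, we obtain
$$\Gamma(P)\ge\mathcal L-2m\log(4\pi c_1).$$
Finally $\log h_1\le\mathcal L$, so Lemma 7 gives the stated bound on $S$. ∎

### 4.2 Privacy of the initial state

**Theorem 9.** Consider Problem 2 with any number of outputs. Suppose the powers of $A$ are bounded, and that $A$ has $r\ge1$ eigenvalues on the unit circle, counted with multiplicity. There is a constant $c$, depending on $(A,C,\Sigma_v)$, such that for $c\le P\le K$,
$$\frac r4\log\frac KP-c\ \le\ \log S_K^*(P)\ \le\ \frac r4\log\frac KP+c\log\Big(2+\log\frac KP\Big).$$

*Proof.* Let the columns of $G\in\mathbb R^{n\times r}$ span the invariant subspace of the unit-circle eigenvalues, and write $AG=GA_c$. These eigenvalues are semisimple, so $A_c^k$ is bounded over $k\in\mathbb Z$.

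*Lower bound.* Let $N$ be feasible. For $0\le j<K'=\lfloor K/n\rfloor$, define
$$N'(j)=A_c^{-nj}(\mathcal O_nG)^\dagger N_{[nj,\,nj+n)}+w(j)\in\mathbb R^r,$$
where $w$ is independent standard white noise. This $r$-channel noise is produced by an $S$-state generator, and $\langle\Phi_l\rangle\le cP$ in each channel.

Shifting $N$ by $\mathcal O_KGz$ shifts every $N'(j)$ by $z$. So (2) implies $J_l(0)\le c/K'$. Each function in Theorem 6 therefore has $\phi_l(0)\ge\log(K/c)$ and $\inf\phi_l\le\log(cP)$. Summing the variations gives $8\log S\ge2r\log(K/P)-c$.

*Upper bound.* Write $CA^kv=CGA_c^kz+e(k)$, where $z$ depends linearly on $v$ and $|z|^2+\sum_k|e(k)|^2\le c|v|^2$. Put $t=c_1K/P$ with $c_1\geq1$. For $P\ge c_1$ we have $1\le t\le K$.

Let $\zeta$ consist of $r$ independent copies of the generator of Lemma 7 for the single pair $(0,t)$, for which $\mathcal L=\log t$. The constant $1$ on $[0,K)$ is the restriction of a trapezoid $f$ with ramps of length $K$, and $\|f\|_t^2\le5K/t$. Hence $N(k)=CGA_c^k\zeta(k)+w(k)$ satisfies
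$$J_N(\mathcal O_Kv)\le c\,(K/t)\,v^\top\Sigma_v^{-1}v.$$
After scaling by $\sqrt{cK/t}$, this noise achieves $\Sigma_v$ with distortion at most $c'P/c_1$. Take $c_1=\max(1,c')$. The state count follows from Lemma 7. ∎

**Remark 10 (sharpness).** The constant $8$ in Theorem 6 cannot be lowered. A smaller constant would raise the coefficient in the lower bound of Theorem 9 above the one that is attained.

**Remark 11 (other notions of memory).** Theorem 6 uses only $\bar M(N)\le\log S$. It remains true with $\log S$ replaced by the average entropy of the generator's states. A pseudorandom seed is part of the state, so it gives no advantage against the adversary of Standing Assumption 1.

## 5. Comparison and case study

### 5.1 Comparison with uncorrelated noise

A single frequency in the definition of $\Gamma$ shows that every filter feasible in Problem 1 satisfies
$$P\ge S^{-4}\max\Psi.$$
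For $S=1$ this is exactly the cost of white Gaussian noise, so no memoryless nonlinear filter does better. Each bit of memory can reduce distortion by a factor of at most $16$, or about $12$ dB.

For the first-order thermal zone $x(k+1)=ax(k)+bu(k)$, $y=x$, with $0<a<1$, this rate is attained to leading order. Take $\Phi=\max(\Psi,P/2)$. For $2P_*\le P\le\max\Psi$ it gives $V(P)\le2\log(2\max\Psi/P)$. Since $\max\Psi/P_*=(1+a)/(1-a)$, reaching a sufficiently large fixed multiple of $P_*$ takes
$$\Big(\frac14+o(1)\Big)\log_2\frac1{1-a}\ \text{ bits}\qquad(a\to1).$$

### 5.2 Two resonances

Consider a fourth-order system whose $\Psi$ is the sum of $\Lambda_{\alpha,\tau}$ over $\alpha\in\{\pm1,\pm(1+\Delta)\}$, where $1/\tau\le\Delta\le1$. Let $P$ be a sufficiently large fixed constant. Using the four peaks as the points $\omega_i$ gives
$$\Gamma(P)\ge4\log\tau+2\log\Delta-c.$$

For the reverse bound, let $E$ be the union of the two arcs of length $\Delta$ between neighboring peaks. The function $\Phi=4\max(1,\Delta^{-1}\mathbf 1_E,\max_\alpha\Lambda_{\alpha,\tau})$ is admissible, and
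$$\|\log\Phi\|_{BV}\le8\log\tau+4\log\Delta.$$
By Theorem 8, as $\tau\to\infty$,
$$\log S^*(P)=\log\tau+\tfrac12\log\Delta+O(\log\log\tau).$$
Separating the resonances thus doubles the memory, from $\frac12\log\tau$ to $\log\tau$. Throughout this family the order is fixed, and the $H_2$ and $H_\infty$ norms change by bounded factors only. None of these three quantities determines the memory, whereas the variation formula does.

## 6. Conclusion

A generator with $S$ states can afford at most $8\log S$ of variation in the log-spectrum that provides its privacy. This determines, up to lower-order terms, the memory needed to hide the input of a stable single-output system and, under additive noise, the initial state of a Lyapunov stable system with persistent modes.

Three questions are not settled here. The constants in the construction are not optimized, and Theorem 8(ii) does not cover distortions between $P_*$ and $c_nP_*$. The input problem for coupled multi-output systems needs a matrix version of the variation formula. Finally, the lower bounds concern criterion (2), and we have not proved them under $(\epsilon,\delta)$-differential privacy.
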